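# ADMISSIBILITY OF TESTS BASED ON GENERALIZED INVERSES WITH FEWER OBSERVATIONS THAN THE DIMENSION

Claude

*Autonomous unpublished manuscript*

This article asks whether tests for a normal mean vector that use a generalized inverse $S^-$ of a singular sample covariance matrix can be improved uniformly. The covariance matrix $\Sigma$ is unknown and nonsingular, and the dimension $p$ exceeds the degrees of freedom $n$ of $S$. For one or two samples, we show that a test is admissible if it tends to an admissible $n$-variate test as the sample mean vector, or the difference of the two means, approaches the column space of $S$. What the test does elsewhere is irrelevant. Hence $\bar x'S^-\bar x$ with a fixed critical value gives an admissible test for every measurable choice of generalized inverse. The $F^+$ test of Srivastava (2007) is admissible with a fixed critical value and also with an exact conditional one. Both versions become inadmissible when any finite bound is placed on the condition number of $\Sigma$. In MANOVA with $m$ degrees of freedom for the hypothesis, the Moore-Penrose versions of the four classical tests, with fixed critical values, are admissible for all $p>n$. Among tests based on the contrasts and residuals, the admissible ones are dense if and only if $p\ge n+m$.

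*Key words and phrases:* Admissibility, generalized inverse, high dimensional data, Hotelling's test, multivariate analysis of variance, singular Wishart.

## 1. Introduction

In gene expression studies the number $p$ of variables is usually far larger than the degrees of freedom $n$ of the sample covariance matrix $S$. Hotelling's statistic is then undefined. Srivastava (2007) observed that any generalized inverse $S^-$ could replace $S^{-1}$, and raised the question of which one to take. He chose the Moore-Penrose inverse $S^+$, obtaining the statistic $F^+$ for one or two samples and the statistic $U^+$ for MANOVA. Later work on this inverse has dealt mainly with distributions and limits, see Secchi *et al.* (2013) and Bodnar and Parolya (2024). Asymptotic power has been used to choose other replacements for $S^{-1}$, see Robinson and Latimer (2025).

For $p\le n$, a basic justification of Hotelling's test is that it is admissible. Stein (1956) proved this by covering its rejection region with half-spaces in the sufficient statistic. Kiefer and Schwartz (1965) showed that it is a Bayes test. Schwartz (1967) and Anderson and Takemura (1982) treated MANOVA, and Matthes and Truax (1967) showed that admissibility requires acceptance regions with convex sections. It is therefore natural to ask which generalized inverses give admissible tests when $p>n$. We have not found this question in the literature.

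The classical arguments do not answer it. Stein's method still applies to Dempster's (1958) test, and to Hotelling's test on $n$ fixed coordinates. But every nonempty half-space of his type contains samples in which $S$ is small and the mean vector $\bar x$ is orthogonal to the column space $\rho(S)$. There $F^+=0$, so no such half-space lies in the rejection region of $F^+$. The Bayes factor of Kiefer and Schwartz is a function of an affine invariant statistic, and for $p>n$ that statistic is constant.

We show that, for one or two samples and a fixed critical value, *every* measurable generalized inverse gives an admissible test. The reason is a general property of the problem. The event $\bar x\in\rho(S)$ has probability zero, yet a test is admissible as soon as its limit on this event is admissible in $n$ dimensions. Thus any test can be made admissible by changing it on a set of arbitrarily small probability. For $p\le n$ this is false.

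The proof uses alternatives with a covariance matrix of rank $n$ and a mean outside its column space. A suitable mixture of these alternatives carries no information against the hypothesis. Its total mass is infinite, but diverges only logarithmically. We truncate it in the manner of Blyth (1951), and find that the integrated gain in power of any competitor is a boundary term on the event $\bar x\in\rho(S)$.

The one-sample, two-sample and MANOVA problems are treated in Sections 2, 3 and 4. Section 5 gives an example, and Section 6 states what remains open. The theorems are proved in the Appendix.

## 2. One-sample problem

Let $x_1,\dots,x_N$ be iid $N_p(\mu,\Sigma)$, where $\Sigma$ is an unknown positive definite matrix and $1\le n=N-1<p$. We test $H:\mu=0$ against $A:\mu\ne0$. An orthogonal transformation of the sample gives $x=N^{1/2}\bar x$ and an independent $p\times n$ matrix $Y$ with iid $N_p(0,\Sigma)$ columns. Put

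$$V=YY'=nS,\qquad W=xx'+V,\qquad Q=x'V^+x,\qquad q=p-n. \tag{2.1}$$

Then $F^+=(p-n+1)Q/n$.

A test is a Borel function $\phi(x,Y)$ with values in $[0,1]$. A test $\psi$ is *at least as good as* $\phi$ if $E\psi\le E\phi$ at every point of $H$ and $E\psi\ge E\phi$ at every point of $A$. The test $\phi$ is *admissible* if every such $\psi$ has the same power function as $\phi$.

### 2.1. The boundary test

Write $x=x_0+v$, where $x_0\in\rho(S)$ and $v\perp\rho(S)$. We say that $\phi$ has the *boundary test* $\phi^0$ if

$$\lim_{\epsilon\downarrow0}\phi(x_0+\epsilon v,Y)=\phi^0(x_0,Y)\quad\text{for almost all }(x,Y). \tag{2.2}$$

For an $n$-dimensional subspace $\mathcal E$ of $R^p$, let $\phi^0_{\mathcal E}$ be the restriction of $\phi^0$ to samples lying in $\mathcal E$. This is a test of a zero mean from $N$ observations on an $n$-variate normal distribution, a problem in which the sample covariance matrix is nonsingular. The phrase "almost every $\mathcal E$" refers to the uniform distribution on subspaces.

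THEOREM 2.1. *Let $p>n$, and suppose that $\phi$ has a boundary test $\phi^0$. If $\phi^0_{\mathcal E}$ is admissible in the $n$-variate problem for almost every $\mathcal E$, then $\phi$ is admissible.*

Some condition on $\phi^0$ is needed. The constant test $\phi\equiv\alpha$, $0<\alpha<1$, is dominated by Hotelling's test on the first $n$ coordinates.

No condition is placed on $\phi$ away from the boundary. For instance, the test that never rejects is admissible in $n$ dimensions. Hence any test that accepts whenever $\|v\|^2<\epsilon\operatorname{tr}S$, for some $\epsilon>0$, is admissible. It may even reject, on the remaining samples, for *small* values of Dempster's statistic.

### 2.2. Generalized inverses

COROLLARY 2.1. *Let $p>n$, and let $S^-$ be any Borel function of $S$ with $SS^-S=S$. For every constant $c$, the test that rejects when $N\bar x'S^-\bar x>c$ is admissible. In particular, the $F^+$ test with a fixed critical value is admissible.*

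PROOF. Since $x_0=Sa$ for some $a$, we have $x_0'S^-x_0=a'Sa=x_0'S^+x_0$. Thus
$$(x_0+\epsilon v)'S^-(x_0+\epsilon v)\to x_0'S^+x_0 .$$
On each $\mathcal E$ the boundary test is therefore Hotelling's test, which is admissible by Stein (1956). Now apply Theorem 2.1.

### 2.3. Tests of exact level

Let $w_1>\dots>w_N$ be the nonzero eigenvalues of $W$, with unit eigenvectors $h_i$, and put $u_i=h_i'x/w_i^{1/2}$. The Gram matrix $G=(x,Y)'(x,Y)$ has the inverse

$$G^{-1}=\begin{pmatrix}0&0\\0&(Y'Y)^{-1}\end{pmatrix}+\frac1{\|v\|^2}\binom{1}{-b}\binom{1}{-b}',\qquad b=(Y'Y)^{-1}Y'x,$$

and $b'b=Q$. It follows that

$$w_1\cdots w_N=|Y'Y|\,\|v\|^2,\qquad \operatorname{tr}W^+=\operatorname{tr}V^++\frac{1+Q}{\|v\|^2}. \tag{2.3}$$

The first diagonal element of $G^{-k}$ is $\sum u_i^2w_i^{-k}$. Hence

$$1+Q=\frac{\sum u_i^2w_i^{-2}}{(\sum u_i^2w_i^{-1})^2}\le\frac1{u_N^2}. \tag{2.4}$$

Under $H$, the matrix $W$ is complete and sufficient, and given $W$ the vector $u=(u_1,\dots,u_N)'$ is uniform on the unit sphere. Conditioning on $W$ in this way is the principle behind the tests of Läuter *et al.* (1998) and Langsrud (2005).

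For $0<\alpha<1$, let $c_\alpha(W)$ be the upper $\alpha$ point of the conditional null distribution of $Q$. This distribution has no atoms, because the ratio in (2.4) is a nonconstant analytic function on the sphere. So the test that rejects when $Q>c_\alpha(W)$ has size exactly $\alpha$ for every $\Sigma$. We call it the *exact $F^+$ test*.

COROLLARY 2.2. *For $p>n$, the exact $F^+$ test is admissible. Thus no level $\alpha$ test is at least as powerful at every alternative and more powerful at some alternative.*

PROOF. Replace $v$ by $\epsilon v$. Then $Q$ does not change, $w_N\to0$, and the other $w_i$ have positive limits. By (2.4), the conditional null distribution of $Q$ tends to that of $u_N^{-2}-1$, which is the distribution of $nF_{n,1}$. Hence $c_\alpha(W)$ tends to a constant, and the boundary test is Hotelling's test.

COROLLARY 2.3. *Let $p>n$ and $\epsilon>0$, and let $\phi$ be any test with null rejection probability $\alpha\in(0,1)$ for every $\Sigma$. Define $\phi^{(\epsilon)}$ to be $\phi$ when $w_N\ge\epsilon w_1$, and the exact $F^+$ test otherwise. Then $\phi^{(\epsilon)}$ is admissible and has null rejection probability $\alpha$ for every $\Sigma$. As $\epsilon\to0$, its power tends to that of $\phi$, uniformly on compact sets of $(\mu,\Sigma)$.*

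PROOF. By completeness $E(\phi\mid W)=\alpha$ under $H$, so the same holds for $\phi^{(\epsilon)}$. Its boundary test is that of the exact $F^+$ test. The two powers differ by at most $P(w_N<\epsilon w_1)$, which is continuous in the parameters and decreases to zero. Dini's theorem gives the uniformity.

### 2.4. Covariance matrices with bounded condition number

The results above depend on nearly singular covariance matrices being allowed. The next theorem shows that this cannot be avoided. It also covers the calibration in Srivastava (2007), which for $n\ge2$ uses $\hat bF^+$, where

$$\frac1{\hat b}=\frac{n^2p}{(n-1)(n+2)}\left[\frac{\operatorname{tr}S^2}{(\operatorname{tr}S)^2}-\frac1n\right].$$

THEOREM 2.2. *Let $p>n$ and $1\le\kappa<\infty$. Let $\phi$ be the exact $F^+$ test, or the test that rejects when $F^+>c$, or (for $n\ge2$) the test that rejects when $\hat bF^+>c$, where $c>0$. Then there is a test $\psi$ with the following properties.*

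(a) *It has the same null rejection probability as $\phi$ for every $\Sigma$.*

(b) *It has strictly greater power than $\phi$ for all $\mu\ne0$ and all $\Sigma$ with $\lambda_{\max}(\Sigma)/\lambda_{\min}(\Sigma)\le\kappa$.*

The test $\psi$ is constructed in the Appendix. It depends on $\kappa$, and we do not claim that its gain is large.

## 3. Two-sample tests

For $k$ normal samples with a common covariance matrix, let $m=k-1$ and let $n\ge1$ be the degrees of freedom for error. The canonical form consists of three independent parts:

- a $p\times m$ matrix $X$ of contrasts, with mean $M$;
- a $p\times n$ matrix $Y$ of residuals, with mean zero;
- a vector $z$, proportional to the grand mean, whose mean $\eta$ is unknown.

All columns are independent with covariance matrix $\Sigma$, and the hypothesis is $M=0$. We call the problem in which only $(X,Y)$ is observed the *reduced problem*.

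THEOREM 3.1. *For all $p$, $m$ and $n$, a test based on $(X,Y)$ is admissible among all tests based on $(X,Y,z)$ if and only if it is admissible in the reduced problem.*

For two samples of sizes $N_1$ and $N_2$, the reduced problem is that of Section 2, with

$$x=\left(\frac{N_1N_2}{N_1+N_2}\right)^{1/2}(\bar x_1-\bar x_2),\qquad n=N_1+N_2-2 .$$

Thus Theorems 2.1 and 2.2 and Corollaries 2.1 to 2.3 hold for two-sample tests based on $(x,Y)$.

## 4. Multivariate analysis of variance (MANOVA)

In the notation of Section 3, let $B=XX'$, $V=YY'$ and $W=B+V$. Define

$$C=I_m-(I_m+X'V^+X)^{-1}.$$

We consider criteria of the form

$$f(C)=\sup_i\,(a_i+\operatorname{tr}A_iC), \tag{4.1}$$

where the $A_i$ are positive semidefinite and the index set is arbitrary. A convex function with a positive semidefinite subgradient at each point has this form. Four examples are

$$-\log|I-C|,\qquad \operatorname{tr}(I-C)^{-1}-m,\qquad \operatorname{tr}C,\qquad\lambda_{\max}(C).$$

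These are the Moore-Penrose versions of the criteria of Wilks, Lawley-Hotelling, Pillai and Roy. The first equals $-\log U^+$, where $U^+=|I+BV^+|^{-1}$.

THEOREM 4.1. *Let $p>n$ and let $f$ satisfy* (4.1). *For every constant $c$, the test that rejects when $f(C)>c$ is admissible. In particular, the $U^+$ test with a fixed critical value is admissible.*

The next theorem gives the exact dimension at which the admissible tests become dense. The nonzero eigenvalues of $W$ are again denoted by $w_1>w_2>\cdots$.

THEOREM 4.2. *Consider tests based on $(X,Y)$.*

(a) *If $p\ge n+m$ and $\epsilon>0$, every test that accepts whenever $w_{n+m}<\epsilon w_1$ is admissible. Hence every test is an almost everywhere limit of admissible tests.*

(b) *If $p<n+m$, there is a nonrandomized test that is not an almost everywhere limit of admissible tests.*

## 5. An example

The colon tissue comparison analyzed in Srivastava (2007) has $p=2000$ genes and $n=60$. For these dimensions, apply Corollary 2.3 with $\phi\equiv\alpha$ and $\epsilon=10^{-6}$. The resulting test is admissible, has exact size $\alpha$, and is invariant under rotations and changes of scale.

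Suppose that $\Sigma$ has condition number at most $100$ and that $\|\Sigma^{-1/2}Ex\|\le1000$. For an $r\times s$ standard normal matrix with $r\ge s$, the singular values lie between $r^{1/2}-s^{1/2}-t$ and $r^{1/2}+s^{1/2}+t$ with probability at least $1-2e^{-t^2/2}$, each bound failing with probability at most $e^{-t^2/2}$ (Davidson and Szarek (2001), Theorem II.13).

Take $t=20$. The largest singular value of $\Sigma^{-1/2}(x,Y)$ is then below $1073$. Projecting out the direction of its mean leaves a $1999\times61$ standard normal matrix, so its smallest singular value is above $16$. Thus, except with probability $2e^{-200}$,

$$w_{61}/w_1>(16/1073)^2/100>10^{-6}.$$

The power of this admissible test therefore differs from $\alpha$ by at most $2e^{-200}$ at all these alternatives.

## 6. Concluding remarks

For one or two samples with unrestricted $\Sigma$, admissibility cannot decide which generalized inverse to use. All of them agree on $\rho(S)$, and their behaviour there suffices for admissibility. A choice must rest on other grounds, such as invariance or power over a restricted class of covariance matrices.

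Three questions are not settled here. Theorem 2.1 gives a sufficient condition, and we have not proved a converse. We do not know whether the test based on $\hat bF^+$ is admissible when $\Sigma$ is unrestricted. Finally, for $m\ge2$ we have treated only the Moore-Penrose inverse.

## Appendix A: Proofs

We work in the reduced problem unless stated otherwise. For a bounded Borel function $\Delta$, a $p\times m$ matrix $\theta$ and a positive definite matrix $\Theta$, let

$$g_\Delta(\theta,\Theta)=\int\Delta(X,Y)\exp\left(\operatorname{tr}\theta'X-\tfrac12\operatorname{tr}\Theta W\right)dX\,dY .$$

This is a positive multiple of $E\Delta$ at $\Sigma=\Theta^{-1}$ and $M=\Sigma\theta$. If $\psi$ is at least as good as $\phi$ and $\Delta=\psi-\phi$, continuity in $\theta$ gives

$$g_\Delta(\theta,\Theta)\ge0,\qquad g_\Delta(0,\Theta)=0\qquad\text{for all }\theta,\Theta. \tag{A.1}$$

By the uniqueness theorem for Laplace transforms,

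$$\int\Delta\,k(W)\,dX\,dY=0\quad\text{for every integrable function }k(W). \tag{A.2}$$

To prove that $\phi$ is admissible we must show that $g_\Delta\equiv0$.

Now let $p>n$. Put $\mathcal E=\rho(Y)$, and write $X=X_0+X_\perp$ with the columns of $X_0$ in $\mathcal E$ and those of $X_\perp$ orthogonal to $\mathcal E$. We call the set of samples with given $(\mathcal E,X_\perp)$ a *fibre*. Let $dX_0\,dY_{\mathcal E}$ be Lebesgue measure on the fibre.

Partition the rows of $X$ and $Y$ into the first $n$ and the last $q$, and put

$$\Lambda=Y_2Y_1^{-1},\qquad J=X_2-\Lambda X_1 .$$

Apart from a null set, $(\Lambda,J)$ are smooth coordinates for the fibres, and $(X_1,Y_1)$ are affine coordinates within each fibre. We have

$$dY=|Y_1'Y_1|^{q/2}dY_1\,d\Lambda,\qquad dY_{\mathcal E}=|I+\Lambda'\Lambda|^{n/2}dY_1,\qquad |Y'Y|=|Y_1'Y_1|\,|I+\Lambda'\Lambda| .$$

These give the Blaschke-Petkantschin formula

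$$dX\,dY=|Y'Y|^{q/2}\,dX_0\,dY_{\mathcal E}\,dX_\perp\,d\mathcal E, \tag{A.3}$$

where $d\mathcal E=|I+\Lambda'\Lambda|^{-p/2}d\Lambda$ is a finite multiple of the uniform distribution. Define

$$g_\Delta(\mathcal E,X_\perp;\theta,\Theta)=\int\Delta(X_0+X_\perp,Y)\exp\left\{\operatorname{tr}\theta'X_0-\tfrac12\operatorname{tr}\Theta(X_0X_0'+V)\right\}dX_0\,dY_{\mathcal E}.$$

Only the restrictions of $\theta$ and $\Theta$ to $\mathcal E$ matter here, and they run through all parameters of the $n$-variate problem on $\mathcal E$. The function is continuous in $(\theta,\Theta)$. If it vanishes identically, then on that fibre $\Delta$ is orthogonal to every integrable function of $(X_0,V)$, again by uniqueness of Laplace transforms.

LEMMA A.1. *Let $p>n$. If $g_\Delta(\theta,\Theta)\ge0$ for all $\theta,\Theta$, then on almost every fibre $g_\Delta(\mathcal E,X_\perp;\theta,\Theta)\ge0$ for all $\theta,\Theta$.*

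PROOF OF LEMMA A.1. Let $(X_1,Y_1)$ follow a fixed distribution of the $n$-variate problem. Independently, draw $(\Lambda_0,J_0)$ from a density $h$, and draw standard normal matrices $Z_1,Z_2$. For $\sigma>0$ put

$$X_2=\Lambda_0X_1+J_0+\sigma Z_1,\qquad Y_2=\Lambda_0Y_1+\sigma Z_2 .$$

Given $(\Lambda_0,J_0)$, the sample $(X,Y)$ follows a distribution of the $p$-variate problem with nonsingular covariance matrix. Hence $E\Delta\ge0$. Moreover,

$$(\Lambda,J)=(\Lambda_0,J_0)+\sigma\,(Z_2Y_1^{-1},\ Z_1-Z_2Y_1^{-1}X_1).$$

Given $(X_1,Y_1,Z_1,Z_2)$, the density of $(\Lambda,J)$ is thus a translate of $h$, and it tends to $h$ in $L^1$ as $\sigma\to0$. Writing $\Delta$ in the new coordinates, bounded convergence gives

$$\int h(\Lambda,J)\,E\Delta(X_1,Y_1,\Lambda,J)\,d\Lambda\,dJ\ge0 .$$

Since $h$ is arbitrary, the inner expectation is nonnegative on almost every fibre. Apply this to a countable dense set of distributions of $(X_1,Y_1)$ and use continuity.

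PROOF OF THEOREM 2.1. Here $m=1$ and $X_\perp=v$. Let $\psi$ be at least as good as $\phi$, and let $\Delta=\psi-\phi$. By (2.3) and (A.3),

$$d\nu:=\|v\|^{-q}\,dx_0\,dY_{\mathcal E}\,dv\,d\mathcal E=(w_1\cdots w_N)^{-q/2}\,dx\,dY. \tag{A.4}$$

The first expression shows that $\nu$ is invariant under scaling of $v$, which lies in a space of dimension $q$. The second shows that its density is a function of $W$.

Fix $\Theta$ and put $f(x,Y)=\exp(-\frac12\operatorname{tr}\Theta W)$. By Lemma A.1, for almost all $(\mathcal E,v)$,

$$G_\Theta(\mathcal E,v):=\int\Delta f\,dx_0\,dY_{\mathcal E}=e^{-v'\Theta v/2}\,g_\Delta(\mathcal E,v;-\Theta v,\Theta)\ge0 . \tag{A.5}$$

Hence

$$I_\Theta(\epsilon)=\int_{\|v\|>\epsilon}\Delta f\,d\nu=\int_{\|v\|>\epsilon}G_\Theta\,\|v\|^{-q}\,dv\,d\mathcal E$$

is finite, nonnegative, and nondecreasing as $\epsilon\downarrow0$. We shall show that its limit is zero.

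*Step 1: reduction to a boundary term.* By (2.3), the set $\{\operatorname{tr}W^+<\epsilon^{-2}\}$ is contained in $\{\|v\|>\epsilon\}$. By (A.2) and (A.4), the integral of $\Delta f\,d\nu$ over this set is zero. Remove the set and substitute $v=\epsilon y$. With $\Delta_\epsilon(x_0+y,Y)=\Delta(x_0+\epsilon y,Y)$ we obtain

$$I_\Theta(\epsilon)=\int\Delta_\epsilon K_\epsilon\,d\nu,$$

where

$$K_\epsilon=f(x_0+\epsilon y,Y)\,1\left\{\|y\|>1,\ \epsilon^2\operatorname{tr}V^++\frac{1+Q}{\|y\|^2}\ge1\right\}.$$

As $\epsilon\to0$, $K_\epsilon$ tends almost everywhere to

$$K_0=f(x_0,Y)\,1\{1<\|y\|^2<1+Q\}.$$

Where $K_\epsilon\neq0$, either $\|y\|^2\le2(1+Q)$ or $\epsilon^2\ge1/(2\operatorname{tr}V^+)$. So, with $a=\lambda_{\min}(\Theta)/2$,

$$K_\epsilon\le e^{-a(\|x_0\|^2+\operatorname{tr}V)}\,1\{\|y\|>1\}\left[1\{\|y\|^2\le2(1+Q)\}+e^{-a\|y\|^2/(2\operatorname{tr}V^+)}\right].$$

The integral of the bracket over $\|y\|>1$, against $\|y\|^{-q}dy$, is at most a constant times

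$$1+\log(1+Q)+\log(1+\operatorname{tr}V^+).$$

This is integrable against the normal weight. Indeed $Q\le\|x_0\|^2\operatorname{tr}V^+$, and under that weight $\operatorname{tr}V^+=\operatorname{tr}(Y'Y)^{-1}$ is a sum of $n$ multiples of reciprocals of $\chi^2_1$ variables. Thus $K_\epsilon\to K_0$ in $L^1(\nu)$, and

$$I_\Theta(\epsilon)=\int\Delta_\epsilon K_0\,d\nu+o(1). \tag{A.6}$$

In particular, $I_\Theta(0+)$ is finite for every $\Theta$.

*Step 2: the limit of the competitor.* Choose $\epsilon_j\to0$ such that $\Delta_{\epsilon_j}$ converges weak-$*$ in $L^\infty(\nu)$ to a function $\Delta_*$. By (2.2), $0\le\phi^0+\Delta_*\le1$ almost everywhere.

We have $g_{\Delta_\epsilon}(\mathcal E,y;\theta,\Theta)=g_\Delta(\mathcal E,\epsilon y;\theta,\Theta)\ge0$ for almost all $(\mathcal E,y)$. Integrate against a nonnegative bounded function of $(\mathcal E,y)$ with compact support away from $y=0$, and pass to the limit. This gives

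$$g_{\Delta_*}(\mathcal E,y;\theta,\Theta)\ge0\quad\text{for almost all }(\mathcal E,y). \tag{A.7}$$

Next, $G_\Theta(\mathcal E,\epsilon y)-g_{\Delta_\epsilon}(\mathcal E,y;0,\Theta)\to0$, uniformly in $\mathcal E$ and in bounded $y$. For $R>1$, the finiteness of $I_\Theta(0+)$ gives

$$\int_{1/R<\|y\|\le R}G_\Theta(\mathcal E,\epsilon y)\,\|y\|^{-q}\,dy\,d\mathcal E=I_\Theta(\epsilon/R)-I_\Theta(\epsilon R)\to0 .$$

Together with (A.7), this shows that

$$g_{\Delta_*}(\mathcal E,y;0,\Theta)=0\quad\text{for almost all }(\mathcal E,y). \tag{A.8}$$

By continuity in the parameters, the exceptional sets in (A.7) and (A.8) can be taken independent of $\theta$ and $\Theta$.

So for almost all $(\mathcal E,y)$, the function $\phi^0_{\mathcal E}(x_0,Y)+\Delta_*(x_0+y,Y)$ is an $n$-variate test that is at least as good as $\phi^0_{\mathcal E}$. Since $\phi^0_{\mathcal E}$ is admissible, $g_{\Delta_*}(\mathcal E,y;\cdot,\cdot)\equiv0$. On each fibre, $K_0$ is a function of $(x_0,V)$. Hence $\int\Delta_*K_0\,d\nu=0$, and (A.6) gives $I_\Theta(0+)=0$.

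*Step 3: conclusion.* It follows that $G_\Theta=0$ almost everywhere, for each $\Theta$. By (A.5) and continuity, on almost every fibre

$$g_\Delta(\mathcal E,v;-\Theta v,\Theta)=0\quad\text{for all }\Theta .$$

For $v\ne0$, the positive definite restriction of $\Theta$ to $\mathcal E$ and the projection of $\Theta v$ on $\mathcal E$ can both be prescribed freely. One only has to take the block of $\Theta$ on $\mathcal E^\perp$ large enough. Thus $g_\Delta(\mathcal E,v;\cdot,\cdot)\equiv0$.

Therefore, on almost every fibre, $\Delta$ is orthogonal to all integrable functions of $(x_0,V)$. One such function is $|Y'Y|^{q/2}\exp(\theta'x-\frac12\operatorname{tr}\Theta W)$. Formula (A.3) now gives $g_\Delta\equiv0$. This proves Theorem 2.1.

PROOF OF THEOREM 2.2. Each of the three tests depends only on the ratios $w_i/w_1$ and on the $u_i^2$. Each has two further properties.

First, it rejects whenever $Q>c_1$, for some constant $c_1>0$. For the exact test this follows from the inequality in (2.4). For the third test it follows from the boundedness of $1/\hat b$.

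Second, for distinct $w_i$ it accepts when $u$ is near $e_1=(1,0,\dots,0)'$. Indeed $Q=0$ at $u=e_1$, and $c_\alpha(W)>0$. Also $1/\hat b>0$ there, since the nonzero eigenvalues of $V$ are then $w_2,\dots,w_N$.

Choose $a_0,a_1,a_2$ with $\{c_1/(1+c_1)\}^{1/2}<a_0<a_1<a_2<1$. For given $w$, let $A_w$ be the set of accepted $u$ with $|u_1|>a_2$, and $B_w$ the set of rejected $u$ with $|u_1|<a_1$. Let $\sigma$ be the uniform distribution on the sphere. Then $\sigma(A_w)>0$.

At $u=(a_0,0,\dots,0,(1-a_0^2)^{1/2})'$, formula (2.4) shows that $Q\to a_0^2/(1-a_0^2)>c_1$ as $w_N/w_1\to0$. Hence there is $\epsilon>0$ such that $\sigma(B_w)>0$ whenever $w_2<\epsilon^2w_1$. Decrease $\epsilon$ so that

$$2K\epsilon<a_2-a_1,\qquad K=\kappa^{(Np+2)/4}.$$

Define $\psi=\phi+\Delta$, where

$$\Delta=1\{w_2<\epsilon^2w_1\}\,\{\sigma(B_w)1_{A_w}(u)-\sigma(A_w)1_{B_w}(u)\}.$$

Then $\psi$ is a test and $E(\Delta\mid W)=0$ under $H$. This proves (a).

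For (b), expand $e^{\theta'x}$ in $g_\Delta(\theta,\Theta)$. The constant term vanishes by (a), and the odd terms vanish by symmetry. Since $\Delta$ is scale invariant, polar coordinates show that the term of degree $2j$ is a positive multiple of

$$E\left[\Delta\,(\theta'x)^{2j}(\operatorname{tr}\Theta W)^{-Np/2-j}\right], \tag{A.9}$$

where $(x,Y)$ is uniform on the unit sphere of $R^{Np}$.

Write $x=LDu$ and $W=LD^2L'$, with $L=(h_1,\dots,h_N)$ and $D=\operatorname{diag}(w_i^{1/2})$. With the signs of the $h_i$ chosen at random, $L$, $w$ and $u$ are independent, and $L$ and $u$ are uniformly distributed. For fixed $w$, $\theta\ne0$ and $j\ge1$, define a norm on $R^N$ by

$$\|t\|_j^{2j}=E_L\left[(\theta'Lt)^{2j}(\operatorname{tr}\Theta LD^2L')^{-Np/2-j}\right].$$

The second factor varies with $L$ by a ratio of at most $\kappa^{Np/2+j}$, and $E_L(\theta'Lt)^{2j}$ depends on $t$ only through $\|t\|$. Hence $\|t\|_j\le K\|t\|\,\|e_1\|_j$. The triangle inequality gives

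$$\left|\,\|Du\|_j-w_1^{1/2}|u_1|\,\|e_1\|_j\right|\le Kw_2^{1/2}\|e_1\|_j .$$

When $w_2<\epsilon^2w_1$, it follows that $\|Du\|_j$ is strictly larger at every point of $A_w$ than at any point of $B_w$. So (A.9), which equals $E[\Delta\|Du\|_j^{2j}]$, is positive for every $j\ge1$. This proves (b).

PROOF OF THEOREM 3.1. Necessity is clear. For sufficiency we place a normal prior on the nuisance mean, as in Kiefer and Schwartz (1965).

Let $\phi$ be admissible in the reduced problem, and let $\psi(X,Y,z)$ be at least as good. By continuity, $d(M,\eta,\Sigma)=E\psi-E\phi$ is nonnegative and vanishes at $M=0$.

Fix $\tau>0$, and let $\bar\psi(X,Y)$ be the average of $\psi$ over $z\sim N_p(0,\tau I)$. For $\Sigma<\tau I$, the expectation of $\bar\psi-\phi$ is the average of $d$ over $\eta\sim N_p(0,\tau I-\Sigma)$. Put

$$\Delta=(\bar\psi-\phi)\,e^{-\operatorname{tr}W/(2\tau)} .$$

Then $\phi+\Delta$ is a test, and $g_\Delta(\theta,\Theta)=g_{\bar\psi-\phi}(\theta,\Theta+\tau^{-1}I)$ satisfies (A.1). Since $\phi$ is admissible, $g_\Delta\equiv0$. So the average of $d$ is zero whenever $\Sigma<\tau I$. As $d$ is continuous and nonnegative and $\tau$ is arbitrary, $d\equiv0$.

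PROOF OF THEOREM 4.1. By Theorem 3.1 it is enough to treat the reduced problem. We apply Stein's (1956) argument on each fibre. Let $\Delta=\psi-\phi$ satisfy (A.1), and take a fibre on which the conclusion of Lemma A.1 holds.

In orthonormal coordinates on $\mathcal E$, we have $C=X_0'W_0^{-1}X_0$, where $W_0=X_0X_0'+V$. For every $n\times m$ matrix $K$,

$$C\ge K'X_0+X_0'K-K'W_0K,$$

with equality at $K=W_0^{-1}X_0$. Hence the rejection region on the fibre is the union, over $i$ and $K$, of the open sets $\{\ell>0\}$, where

$$\ell=a_i-c+2\operatorname{tr}A_iK'X_0-\operatorname{tr}KA_iK'W_0 .$$

Countably many of these sets cover the region. For any one of them and any $t>0$, Lemma A.1 with $\theta=2tKA_i$ and $\Theta=I+2tKA_iK'$ gives

$$\int\Delta\,e^{t\ell}\,e^{-\operatorname{tr}W_0/2}\,dX_0\,dY_{\mathcal E}\ge0 .$$

The integral over $\{\ell\le0\}$ is bounded in $t$. On $\{\ell>0\}$ we have $\Delta\le0$, so the integral over that set tends to $-\infty$ unless $\Delta=0$ almost everywhere there.

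Thus $\Delta=0$ almost everywhere on the rejection region. On the acceptance region $\Delta\ge0$. Since $g_\Delta(0,I)=0$, we conclude that $\Delta=0$ almost everywhere.

PROOF OF THEOREM 4.2. Again Theorem 3.1 allows us to work in the reduced problem.

(a) Let $\mathcal N=\{w_{n+m}<\epsilon w_1\}$. Suppose that $\phi=0$ on $\mathcal N$ and that $\Delta=\psi-\phi$ satisfies (A.1). Then $\Delta\ge0$ on $\mathcal N$, so by (A.2) $\Delta=0$ almost everywhere on $\mathcal N$.

First let $m=1$. The test $\phi_1=\frac12(1-1_{\mathcal N})$ has boundary test zero, and is admissible by Theorem 2.1. If a bounded function $\Delta$ vanishes on $\mathcal N$ and satisfies (A.1), then $\phi_1$ plus a small positive multiple of $\Delta$ is a test at least as good as $\phi_1$. Hence $g_\Delta\equiv0$.

For general $m$, let $\theta_i$ and $X_{(i)}$ denote the columns of $\theta$ and $X$. We show by induction on $j$ that $g_\Delta$ vanishes whenever $\theta_{j+1}=\dots=\theta_m=0$. The case $j=0$ is (A.1). Assume the claim for $j-1$, and fix $\theta_1,\dots,\theta_{j-1}$ and $\delta>0$. The function

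$$\tilde\Delta=\Delta\exp\Big(\sum_{i<j}\theta_i'X_{(i)}-\tfrac\delta2\operatorname{tr}W\Big)$$

is bounded and vanishes on $\mathcal N$. Regard it as a function in the one-sample problem with $x=X_{(j)}$ and the other $n+m-1<p$ columns as residuals. By the induction hypothesis it satisfies (A.1) in that problem. So $g_{\tilde\Delta}\equiv0$ by the case $m=1$. Since $\delta$ is arbitrary, the claim holds for $j$.

Finally, any test $\phi$ is the almost everywhere limit of $\phi\,1\{w_{n+m}\ge\epsilon w_1\}$ as $\epsilon\to0$.

(b) We use the convexity argument of Matthes and Truax (1967) along one singular value. Take $M=0$ and $\Sigma=I$ as the reference distribution $P$. Then $Z=W^{-1/2}X$ is independent of $W$ and is distributed as a $p\times m$ block of a uniform orthogonal matrix of order $n+m$.

The matrix $Z$ has $\min(p,m,n,n+m-p)\ge1$ singular values in $(0,1)$. Their squares have the multivariate beta density, which is positive and continuous where they are distinct, and they are independent of the singular vectors. Let $s$ be the largest of these singular values, with singular vectors $l$ and $r$. Let $s_2$ be the next one, or zero if there is none, and put

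$$\xi=(W,\ lr',\ Z-s\,lr').$$

The pair $(\xi,s)$ is equivalent to the sufficient statistic $(X,W)$. Given $\xi$, the variable $s$ has a positive continuous density $\pi(s\mid\xi)$ on $(s_2,1)$. Every likelihood ratio with respect to $P$ has the form

$$k(\xi)e^{\gamma(\xi)s},\qquad \gamma(\xi)=\operatorname{tr}\theta'W^{1/2}lr' .$$

Let $\phi^*=1\{0.5<s<0.6\}$, and suppose that tests $\phi_j$ converge to $\phi^*$ almost everywhere. The test $\bar\phi_j=E(\phi_j\mid\xi,s)$ has the same power function as $\phi_j$, and it converges to $\phi^*$ in $L^1(P)$. So for large $j$ the set

$$\mathcal A=\{s_2<0.3,\ \ 0.5<s<0.6,\ \ \bar\phi_j(\xi,s)>\tfrac12,\ \ \bar\phi_j(\xi,s\pm0.1)<\tfrac12\}$$

has positive probability. On $\{s_2<0.3\}$ put $\omega(\xi)=\frac14\min_{0.4\le s\le0.7}\pi(s\mid\xi)$ and

$$\Delta=\frac{\omega(\xi)}{\pi(s\mid\xi)}\{1_{\mathcal A}(\xi,s+0.1)+1_{\mathcal A}(\xi,s-0.1)-2\cdot1_{\mathcal A}(\xi,s)\},$$

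and put $\Delta=0$ elsewhere. Then $\bar\phi_j+\Delta$ is a test. Its power exceeds that of $\phi_j$ by

$$\int_{\mathcal A}\omega(\xi)k(\xi)e^{\gamma s}\{2\cosh(0.1\gamma)-2\}\,ds\,P(d\xi).$$

This is zero for $\theta=0$ and nonnegative for all $\theta$. It is positive for some $\theta$, because $W^{1/2}lr'\ne0$. Thus $\phi_j$ is inadmissible for all large $j$.

## References

Anderson, T. W. and Takemura, A. (1982). A new proof of admissibility of tests in the multivariate analysis of variance, *J. Multivariate Anal.*, **12**, 457–468.

Blyth, C. R. (1951). On minimax statistical decision procedures and their admissibility, *Ann. Math. Statist.*, **22**, 22–42.

Bodnar, T. and Parolya, N. (2024). Reviving pseudo-inverses: Asymptotic properties of large dimensional Moore-Penrose and Ridge-type inverses with applications, arXiv:2403.15792.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces, *Handbook of the Geometry of Banach Spaces*, Vol. I, 317–366, North-Holland, Amsterdam.

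Dempster, A. P. (1958). A high dimensional two sample significance test, *Ann. Math. Statist.*, **29**, 995–1010.

Kiefer, J. and Schwartz, R. (1965). Admissible Bayes character of $T^2$-, $R^2$-, and other fully invariant tests for classical multivariate normal problems, *Ann. Math. Statist.*, **36**, 747–770.

Langsrud, Ø. (2005). Rotation tests, *Statist. Comput.*, **15**, 53–60.

Läuter, J., Glimm, E. and Kropf, S. (1998). Multivariate tests based on left-spherically distributed linear scores, *Ann. Statist.*, **26**, 1972–1988.

Matthes, T. K. and Truax, D. R. (1967). Tests of composite hypotheses for the multivariate exponential family, *Ann. Math. Statist.*, **38**, 681–697.

Robinson, B. D. and Latimer, V. (2025). Spectrally robust covariance shrinkage for Hotelling's $T^2$ in high dimensions, arXiv:2502.02006.

Schwartz, R. (1967). Admissible tests in multivariate analysis of variance, *Ann. Math. Statist.*, **38**, 698–710.

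Secchi, P., Stamm, A. and Vantini, S. (2013). Inference for the mean of large $p$ small $n$ data: A finite-sample high-dimensional generalization of Hotelling's theorem, *Electron. J. Statist.*, **7**, 2005–2031.

Srivastava, M. S. (2007). Multivariate theory for analyzing high dimensional data, *J. Japan Statist. Soc.*, **37**, 53–86.

Stein, C. (1956). The admissibility of Hotelling's $T^2$-test, *Ann. Math. Statist.*, **27**, 616–623.
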